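# Featherweight Probits

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multinomial probit* is a random utility model (RUM) whose utilities are jointly Gaussian. Together with the normal mixed logit, it is the standard way of modeling correlated tastes. On $n$ items it has $\Theta(n^2)$ parameters, about as many as the bits needed to approximate an arbitrary RUM.

We show that almost all of these parameters are redundant. Every probit, and every normal mixed logit, is within total variation distance $\epsilon$ of one with $O(\epsilon^{-2}\log^6 n)$ latent factors, simultaneously on all slates and at all prices. Nothing is assumed about the means or the covariance, and $\Omega(\log^2 n)$ factors can be necessary. The proof rests on a new comparison inequality that controls small Gaussian probabilities to within relative error.

It follows that the bit complexity of these models is $\widetilde\Theta(n/\epsilon^2)$. It also follows that approximating a general RUM takes a mixture of $\widetilde\Theta(n)$ of them, the same number as for plain multinomial logits.

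## 1. Introduction

In a random utility model, a user draws a utility for each of $n$ items and, when offered a slate, takes its best item. The simplest example is the multinomial logit (MNL), whose utilities are independent. To express that some items are close substitutes, one usually makes the utilities jointly Gaussian, or adds a Gaussian vector to those of an MNL. The first choice gives the multinomial probit (Hausman & Wise, 1978). The second gives the normal mixed logit, which underlies much of modern demand estimation (Berry et al., 1995; McFadden & Train, 2000).

Chierichetti et al. (2021) measured the information in a RUM by the number of bits needed to approximate the winner's distribution on every slate. They found that a general RUM takes $\widetilde\Theta(n^2)$ bits and an MNL takes $\widetilde O(n)$. They deduced that a mixture of MNLs needs $\widetilde\Omega(n)$ components to approximate every RUM. Their results leave the Gaussian models anywhere between these two extremes.

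Counting parameters suggests that Gaussian models are heavy. A covariance matrix has $\Theta(n^2)$ entries, and slates of three items already reveal individual correlations. One might even hope that a mixture of a few probits approximates any RUM. Practitioners with many items, on the other hand, restrict the covariance to a small number of latent factors (Elrod & Keane, 1995; Loaiza-Maya & Nibbering, 2022). How much behavior does this restriction give up?

The Johnson–Lindenstrauss lemma does not answer this question, because pairwise distances do not control winners. Let $v_1,\dots,v_n$ be the vertices of a regular polygon centered at the origin, with $n$ even. Give item $i$ the utility $\langle v_i,z\rangle$, where $z$ is a standard Gaussian in the plane. Now multiply every second vertex by $1-20/n^2$. All distances change by a factor of $1\pm O(1/n)$, yet half of the items can no longer win the full slate. To bound the total variation distance, one has to control probabilities of order $1/n$ in relative terms, on exponentially many slates.

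**Our Results.** We prove that polylogarithmically many factors always suffice. The construction draws the Gaussian utilities of $O(\epsilon^{-2}\log^6(n/\epsilon))$ users and fits a Gaussian to them. With high probability, the fitted model is within $\epsilon$ of the original on every slate. This remains true after adding any price vector, or any independent noise, to both models. With polylogarithmically more users, all winning probabilities above $1/\mathrm{poly}(n)$ are preserved within a factor of $1\pm\epsilon$. The fitting step matters: the empirical distribution of the users' permutations can require $\Omega(n)$ samples (Chierichetti et al., 2021, Theorem 14).

We also show that a probit can need $\Omega(\log^2 n)$ factors at constant error. Preserving choices therefore takes strictly more dimensions than preserving distances.

We then settle two representation questions up to logarithmic factors. First, Gaussian models can be stored in $\widetilde O(n/\epsilon^2)$ bits, which is optimal for $\epsilon\ge n^{-1/2}$. To our knowledge, no subquadratic bound was known. Second, a mixture of Gaussian models needs $\widetilde\Theta(n)$ components to approximate every RUM. Giving each component a full covariance matrix thus saves at most a polylogarithmic factor over mixtures of MNLs.

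Section 2 fixes the notation. Section 3 reduces the main theorem to a comparison inequality, which Sections 4 and 5 prove. Section 6 bounds the number of factors from below. Sections 7 and 8 treat bit complexity and mixtures, and Section 9 discusses earlier work.

## 2. Preliminaries

**RUMs.** Let $n\ge2$. A *slate* is a non-empty subset of $[n]$. A random utility vector $U\in\mathbb R^n$ defines a RUM $D$, where $D_S$ is the distribution of $\arg\max_{i\in S}U_i$. Ties go to the smaller index. Following Chierichetti et al. (2021), we let
$$\mathrm{dist}(D,D')=\max_S|D_S-D'_S|_{\rm tv}.$$
An *$\epsilon$-sketch* for a class of RUMs encodes each member $D$ as a bit string from which every $D_S$ can be recovered to within total variation distance $\epsilon$.

**Gaussian RUMs.** Let $X\sim N(\mu,\Sigma)$, where $\Sigma$ may be singular. The RUM with utilities $X$ is a *probit*. The RUM with utilities $X+\xi$, where $\xi$ is an independent vector of i.i.d. standard Gumbel variables, is a *normal mixed logit*. We call both *Gaussian RUMs*.

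The model *has $d$ factors* if $\operatorname{rank}\Sigma\le d$. Equivalently, $X_i=b_i+\langle v_i,z\rangle$ for a standard Gaussian $z\in\mathbb R^d$. Note that a $d$-factor probit has no additional item-specific noise.

**Gaussian Measure.** We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. Implicit constants are absolute unless stated otherwise. We use four standard facts. In the first two, $y$ is distributed as $\gamma$ conditioned on a convex set of measure at least $e^{-L}$.

- **(F1)** By Jensen's inequality, $\mathrm E f(y)\le L+\ln\int e^f\,d\gamma$. Taking $f=\langle \mathrm Ey,\cdot\rangle$ gives $|\mathrm Ey|^2\le 2L$.
- **(F2)** $\mathrm{Cov}(y)\preceq I$ (Brascamp & Lieb, 1976).
- **(F3)** A real log-concave random variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász & Vempala, 2007).
- **(F4)** Let $G\in\mathbb R^{d\times s}$ and $g\in\mathbb R^s$ each have i.i.d. standard normal entries. Except with probability $3e^{-\tau^2/2}$, we have $|g|\le\sqrt s+\tau$, and $\big||Gv|-\sqrt d\big|\le\sqrt s+\tau$ for all unit vectors $v$ (Davidson & Szarek, 2001).

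## 3. A Low-Dimensional Representation

Given $d+1$ independent samples of a Gaussian vector $X$, let $\widehat X$ be the Gaussian vector with their sample mean and unbiased sample covariance. This covariance has rank at most $d$.

**Theorem 1.** *There is a constant $c$ with the following property. Let $X$ be any Gaussian vector in $\mathbb R^n$, and let $0<\epsilon,\delta,p<1$. For a random vector $\xi$ drawn independently of the Gaussian part, let $D$ and $\widehat D$ be the RUMs with utilities $X+\xi$ and $\widehat X+\xi$. With probability at least $1-\delta$ over the samples, the following hold simultaneously for all distributions of $\xi$.*

*(i) If $d\ge c\,\epsilon^{-2}\ln^5(n/\epsilon)\ln(n/\delta)$, then $\mathrm{dist}(D,\widehat D)\le\epsilon$.*

*(ii) If $d\ge c\,\epsilon^{-2}\ln^7(n/p)\ln(n/\delta)$, then $|\widehat D_S(i)-D_S(i)|\le\epsilon D_S(i)+p$ for all $i\in S\subseteq[n]$.*

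A deterministic $\xi$ is a vector of negated prices, so one fitted model approximates the whole demand system. Taking $\xi$ to be zero or Gumbel gives the next statement. (If $\epsilon<1/n$, the original $n$ factors already meet the bound.)

**Corollary 2.** *Every Gaussian RUM is within distance $\epsilon$ of a Gaussian RUM of the same kind with $O(\epsilon^{-2}\log^6n)$ factors.*

The proof uses a single property of $\widehat X$, a form of restricted isometry.

**Definition 3** (Closeness)**.** *Let $X\sim N(\mu,\Sigma)$ and $X'\sim N(\mu',\Sigma')$ in $\mathbb R^m$. Write $\sigma(\alpha)^2=\alpha^\top\Sigma\alpha$ and $\sigma'(\alpha)^2=\alpha^\top\Sigma'\alpha$. We say that $X'$ is $\eta$-close to $X$ if, for every $s$ and every $\alpha$ with at most $s$ non-zero entries,*
$$|\langle\alpha,\mu'-\mu\rangle|\le\eta\sqrt s\,\sigma(\alpha)\qquad\text{and}\qquad|\sigma'(\alpha)-\sigma(\alpha)|\le\eta\sqrt s\,\sigma(\alpha).$$

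A *box* is a product of $m$ intervals, each of which may be open, closed, half-open or unbounded. Our main tool shows that closeness preserves the probabilities of boxes, even very small ones.

**Theorem 4.** *Let $X'$ be $\eta$-close to $X$ in $\mathbb R^m$. Let $0<p<1$, $\ell=\ln(8m)$ and $L=\ln(8m/p)$.*

*(i) For every box $B$,*
$$\left|\ln\frac{\max\{\Pr[X'\in B],\,p\}}{\max\{\Pr[X\in B],\,p\}}\right|=O(\eta L^2\ell^{3/2}).$$

*(ii) Suppose that $X$ almost surely lies in exactly one of the boxes $B_1,\dots,B_R$, where $R\le1/p$. Then*
$$\sum_{i=1}^R\big|\Pr[X'\in B_i]-\Pr[X\in B_i]\big|\le Rp+O(\eta L^2\ell^{1/2}).$$

We prove Theorem 4 in Sections 4 and 5. The closeness of the fitted Gaussian follows from the usual union bound for restricted isometries (see, e.g., Baraniuk et al., 2008).

**Lemma 5.** *Let $X$ be Gaussian in $\mathbb R^m$. With probability at least $1-\delta$, $\widehat X$ is $\eta$-close to $X$ for $\eta=3\sqrt{\ln(4m/\delta)/d}$.*

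*Proof.* Fix a set $J$ of $s$ coordinates, and write $X_J=\mu_J+Ax$ with $x$ standard Gaussian in $\mathbb R^s$. The sample mean and sample covariance of $x$ are distributed as $g/\sqrt{d+1}$ and $G^\top G/d$. Apply (F4) with $\tau^2=2s\ln(4m/\delta)$ to the vectors $A^\top\alpha$. Both conditions of Definition 3 then hold for all $\alpha$ supported on $J$, except with probability $3(\delta/4m)^s$. The total failure probability is at most $3\sum_{s\ge1}(\delta/4)^s\le\delta$. □

*Proof of Theorem 1.* Let $Y=(X_i-X_j)_{i<j}$, so that $m=\binom n2$. Fitting commutes with linear maps, so $\widehat Y$ is the vector of differences of $\widehat X$. By Lemma 5, with probability at least $1-\delta$ it is $\eta$-close to $Y$, with $\eta=O(\sqrt{\ln(n/\delta)/d})$. Assume that this holds.

Both conclusions are preserved under averaging over $\xi$, so we may take $\xi$ deterministic. Fix a slate $S$. Item $i$ wins in $S$ exactly when $Y$ lies in a certain box $B_i$, and the same box describes this event for $\widehat Y$. Exactly one item wins.

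For (i), apply Theorem 4(ii) with threshold $\epsilon/n$. For large $c$ it gives $|D_S-\widehat D_S|_1\le2\epsilon$.

For (ii), apply Theorem 4(i) with threshold $p/2$. For large $c$, each of $D_S(i)$ and $\widehat D_S(i)$ is at most $e^{\epsilon/2}$ times the maximum of the other and $p/2$. The claim follows from $e^{\epsilon/2}\le1+\epsilon\le2$. □

## 4. The Moments of a Polyhedron

When a Gaussian is perturbed, the logarithm of the measure of a set changes at a rate given by the first two moments of that set. In this section we bound these moments for polyhedra.

Fix unit vectors $a_1,\dots,a_m\in\mathbb R^N$, which we call the *dictionary*, and a number $\ell\ge\max\{2,\ln(4m)\}$. For $J\subseteq[m]$, let $P_J$ be the orthogonal projection onto the span of $\{a_j:j\in J\}$. A vector is *$s$-sparse* if it lies in such a span with $|J|\le s$.

Let
$$C=\{x:\langle a_j,x\rangle\le b_j\text{ for all }j\in\mathcal F\}$$
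be a polyhedron whose facets $F_j$ are indexed by $\mathcal F\subseteq[m]$. Assume that $\gamma(C)\ge e^{-L}$, where $L\ge1$. Let $y$ be distributed as $\gamma$ conditioned on $C$, and put
$$\bar y=\mathrm Ey,\qquad M=\mathrm E[yy^\top]-I,\qquad T=-\operatorname{tr}M.$$
By (F1) and (F2),
$$T=\operatorname{tr}(I-\mathrm{Cov}(y))-|\bar y|^2\ \ge\ -2\ln\frac1{\gamma(C)}\ \ge\ -2L.\tag{1}$$

Let $\lambda_j$ be the integral of the Gaussian density over $F_j$, divided by $\gamma(C)$. Let $y_j$ be a point of $F_j$ drawn proportionally to this density, and let $\bar y_j=\mathrm Ey_j$. For any Lipschitz vector field $u$, the divergence theorem gives
$$\mathrm E[\operatorname{div}u(y)-\langle y,u(y)\rangle]=\sum_j\lambda_j\,\mathrm E\langle a_j,u(y_j)\rangle.\tag{2}$$
Applying (2) to all linear fields, and to the field $x-g$ for a fixed vector $g$, we obtain
$$M=-\sum_j\lambda_ja_j\bar y_j^\top,\qquad\qquad T+\langle\bar y,g\rangle=\sum_j\lambda_j\big(b_j-\langle a_j,g\rangle\big).\tag{3}$$

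The last quantity is the rate at which $\ln\gamma(C)$ grows when $C$ is dilated about $g$. The first lemma bounds this rate, with only a logarithmic dependence on $\gamma(C)$. The idea is to project $y$ onto a slightly shrunken copy of $C$, and to show that the projection lands on a face of expected codimension $O(L)$.

**Lemma 6.** *Suppose that $|P_Jg|^2\le\ell(|J|+L)$ for all $J\subseteq[m]$. Then $T+\langle\bar y,g\rangle\le110L\ell$.*

*Proof.* Let $t=1/(20\ell)$ and $C'=g+(1-t)(C-g)$. Let $\Pi x$ be the point of $C'$ nearest to $x$, and let $u(x)=x-\Pi x$.

Up to a null set, $\mathbb R^N$ splits into finitely many open polyhedral regions, one for each face of $C'$. On each region, $\Pi$ is the orthogonal projection onto the affine hull of the face. There we have $\nabla u=P_J$ and $u=P_Ju$, where $J$ indexes a basis of the normals that are tight on the face. Write $P(x)=P_J$ and $K(x)=|J|$, so that $\operatorname{div}u=K$. Inside expectations, $u$, $P$ and $K$ are evaluated at $y$.

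If $x\in F_j$, then $\Pi x\in C'$ implies $\langle a_j,u(x)\rangle\ge t(b_j-\langle a_j,g\rangle)$. By (2) and (3),
$$t\,(T+\langle\bar y,g\rangle)\le\mathrm EK-\mathrm E\langle y,u\rangle.\tag{4}$$
Put $Z=\mathrm EK+L$. We first bound $\mathrm E|\langle y,u\rangle|$ in terms of $Z$, and then bound $Z$.

Since $\int e^{|P_Jx|^2/4}d\gamma\le2^{|J|/2}$, we have
$$\int e^{|P(x)x|^2/4-\ell K(x)}\,d\gamma\ \le\ \sum_{J\subseteq[m]}\big(\sqrt2\,e^{-\ell}\big)^{|J|}\ \le\ \Big(1+\frac{\sqrt2}{4m}\Big)^m\le e.$$
Hence (F1) gives $\mathrm E|Py|^2\le4(\ell\,\mathrm EK+L+1)\le4\ell Z$. The hypothesis on $g$ gives $\mathrm E|Pg|^2\le\ell Z$.

For $y\in C$, the point $y'=y-t(y-g)$ belongs to $C'$, so $\langle u,y'-\Pi y\rangle\le0$. This says that $|u|^2\le t\langle u,y-g\rangle$, and therefore $|u|\le t\,|P(y-g)|$. It follows that $\mathrm E|u|^2\le9t^2\ell Z$. Using $\langle y,u\rangle=\langle Py,u\rangle$ and Cauchy–Schwarz,
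$$\mathrm E|\langle y,u\rangle|\le6t\ell Z=0.3Z,\qquad\qquad\tfrac12\mathrm E|u|^2\le0.01Z.\tag{5}$$

The map $x\mapsto x+u(x)=2x-\Pi x$ is injective, because $\Pi$ is 1-Lipschitz. Its Jacobian determinant is $2^{K(x)}$. A change of variables therefore yields
$$\int 2^{K(x)}\,e^{-\langle x,u(x)\rangle-|u(x)|^2/2}\,d\gamma\le1.$$
By (F1) and (5), $(Z-L)\ln2\le L+0.31Z$, and so $Z\le5L$. The right side of (4) is then at most $4L+1.5L$. Dividing by $t$ completes the proof. □

**Corollary 7.** *We have $T\le110L\ell$. Moreover, if $\theta>0$ and $|P_Jg|\le\theta\sqrt{|J|+L}$ for all $J$, then $|\langle\bar y,g\rangle|\le111\,\theta L\sqrt\ell$.*

*Proof.* Apply Lemma 6 to $0$ and to $\pm g\sqrt\ell/\theta$, and use (1). □

For the second moment, we would like to apply Corollary 7 on each facet and add up the results using (3). The obstacle is that $\sum_j\lambda_j$ can be as large as $1/\gamma(C)$, as it is for a thin slab, up to a constant. The next lemma removes the obstacle by projecting out $O(L)$ normals.

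**Lemma 8.** *There is a set $J_0$ with $|J_0|\le20L$ such that $Q=I-P_{J_0}$ satisfies $\sum_j\lambda_j|Qa_j|\le T+2L$.*

*Proof.* Start with $J_0=\varnothing$, and let $C_0\supseteq C$ denote the polyhedron defined by the constraints in $J_0$. As long as some constraint of $C$ cuts off at least $1/20$ of the measure of $C_0$, add it to $J_0$. Since $(19/20)^{|J_0|}\ge\gamma(C_0)\ge e^{-L}$, the process stops with $|J_0|\le20L$.

Let $x$ be distributed as $\gamma$ conditioned on the final $C_0$, and let $\bar x=\mathrm Ex$. The vector $Qx$ is a standard Gaussian on the range of $Q$, and it is independent of $P_{J_0}x$. So $\langle a_j,x-\bar x\rangle$ is the sum of a centered log-concave variable and an independent $N(0,|Qa_j|^2)$ variable. By (F3), it is at least $|Qa_j|$ with probability at least $0.158/e>1/20$.

The stopping rule thus forces $b_j-\langle a_j,\bar x\rangle\ge|Qa_j|$ for all $j\in\mathcal F$. By (3) and (F1),
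$$\sum_j\lambda_j|Qa_j|\le T+\langle\bar y,\bar x\rangle\le T+2L.\qquad\square$$

**Lemma 9.** *Assume that $L\ge\ell$. Let $\Delta$ be a symmetric matrix such that $|P_J\Delta w|\le\theta\sqrt{|J|+L}\,|w|$ for all $J\subseteq[m]$ and all $21L$-sparse $w$. Then*
$$|\operatorname{tr}(\Delta M)|=O\big(\theta L\sqrt\ell\,(T+3L)\big).$$

*Proof.* Take $J_0$ and $Q$ from Lemma 8. Put $P=P_{J_0}$ and $w_j=Qa_j$. Each $w_j$ is $21L$-sparse, and $|w_j|\le1$. We have $M=PMP+QM+PMQ$. By symmetry and (3),
$$\operatorname{tr}(\Delta M)=\operatorname{tr}(\Delta PMP)-\sum_j\lambda_j\langle\bar y_j,(I+P)\Delta w_j\rangle.\tag{6}$$

The operator norm of $P\Delta P$ is at most $\theta\sqrt{21L}$. By (F1) and (F2), the trace norm of $PMP$ is at most $|\bar y|^2+|J_0|\le22L$. So the first term of (6) is $O(\theta L^{3/2})$. This is within the claimed bound, because $T+3L\ge L$ by (1).

Now fix a facet $F_j$, and let $L_j=L+\max\{0,\ln(1/\lambda_j)\}$. The set $F_j-b_ja_j$ is a polyhedron in the hyperplane $a_j^\perp$. Let $q_j$ be its Gaussian measure in that hyperplane, and let $c_j=\bar y_j-b_ja_j$ be its Gaussian mean. Since $\gamma(C)\lambda_j\le e^{-b_j^2/2}q_j$, we have
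$$b_j^2/2+\ln(1/q_j)\le L_j.$$
By (F1), $|\bar y_j|^2=b_j^2+|c_j|^2\le2L_j$. Write
$$\langle\bar y_j,(I+P)\Delta w_j\rangle=\langle\bar y_j,P\Delta w_j\rangle+b_j\langle a_j,\Delta w_j\rangle+\langle c_j,\Delta w_j\rangle.$$
By the hypothesis on $\Delta$, the first two terms are $O(\theta L_j|w_j|)$.

For the third term we work inside $a_j^\perp$. As a dictionary we use the non-zero projections of the $a_i$ onto $a_j^\perp$, normalized. The span of the vectors with indices in $J$ lies in the range of $P_{J\cup\{j\}}$. Hence the projection of $\Delta w_j$ onto this span has norm at most
$$\theta|w_j|\sqrt{|J|+1+L}\le\sqrt2\,\theta|w_j|\sqrt{|J|+L_j}.$$
Corollary 7, applied to $F_j-b_ja_j$ with $L_j$ in place of $L$, gives $|\langle c_j,\Delta w_j\rangle|=O(\theta L_j\sqrt\ell\,|w_j|)$.

The sum in (6) is therefore $O(\theta\sqrt\ell)\cdot\sum_j\lambda_j|w_j|L_j$. If $\lambda_j\ge e^{-\ell}$, then $L_j\le2L$. Otherwise $\lambda_jL_j\le e^{-\ell}(L+\ell)\le L/(2m)$, since $\lambda(L+\ln(1/\lambda))$ is increasing on $(0,1]$. By Lemma 8,
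$$\sum_j\lambda_j|w_j|L_j\le2L(T+2L)+L/2\le2L(T+3L).\qquad\square$$

## 5. Comparing Two Gaussians

We now interpolate between $X$ and $X'$, and apply the moment bounds along the way.

*Proof of Theorem 4.* The left sides of (i) and (ii) are at most $L$ and $2$, respectively. We may therefore assume that $\eta\sqrt{21L}\le1/2$, and also that $\Sigma\neq0$.

Let $X_t\sim N(\mu_t,\Sigma_t)$, where $\mu_t=(1-t)\mu+t\mu'$ and $\Sigma_t=(1-t)\Sigma+t\Sigma'$. For a box $B$, let $f_B(t)=\Pr[X_t\in B]$. A coordinate of $X$ with zero variance equals the same constant in every $X_t$. Each other coordinate has positive variance in every $X_t$. Hence $f_B$ is continuous on $[0,1]$.

Fix $t<1$. By closeness, $\sigma(\alpha)=0$ implies $\sigma'(\alpha)=0$ and $\langle\alpha,\mu'-\mu\rangle=0$. So $\mu'-\mu$ and the columns of $\Sigma'$ lie in the range of $\Sigma$, which is also the range of $\Sigma_t$. Write $\Sigma_t=AA^\top$ with $A\in\mathbb R^{m\times N}$ injective. Then there are a vector $h$ and a symmetric matrix $\Delta$ with
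$$\mu'-\mu=Ah,\qquad\Sigma'-\Sigma=A\Delta A^\top.$$

As a dictionary, take the normalized non-zero rows of $A$ and their negatives. There are at most $2m$ of them, so $\ell=\ln(8m)$ is admissible in Section 4. If $f_B(t)>0$, then $C=\{x:\mu_t+Ax\in B\}$ is, up to a null set, a polyhedron with normals in the dictionary. For small $r$, the number $f_B(t+r)$ is the measure of $C$ under $N(rh,I+r\Delta)$. Differentiating the density at $r=0$ gives
$$\frac{f_B'(t)}{f_B(t)}=\langle\bar y,h\rangle+\frac12\operatorname{tr}(\Delta M).\tag{7}$$

We claim that $h$ and $\Delta$ satisfy the hypotheses of Corollary 7 and Lemma 9 with $\theta=40\eta/\sqrt{1-t}$. An $s$-sparse vector has the form $v=A^\top\alpha$, where $\alpha$ has at most $s$ non-zero entries. Since $\Sigma_t\succeq(1-t)\Sigma$, we have $\sigma(\alpha)\le|v|/\sqrt{1-t}$. Thus
$$|\langle v,h\rangle|=|\langle\alpha,\mu'-\mu\rangle|\le\theta\sqrt s\,|v|,$$
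which is the claim for $h$.

Next let $w=A^\top\beta$, where $\beta$ has at most $21L$ non-zero entries. Then $\frac12\sigma(\beta)\le\sigma'(\beta)\le\frac32\sigma(\beta)$, and so $\sigma(\beta)\le2|w|$. Put $\rho=\eta\sqrt{s+21L}$. There are two cases.

- If $\rho\le1$, then $-3\rho\Sigma\preceq\Sigma'-\Sigma\preceq3\rho\Sigma$ on the union of the supports of $\alpha$ and $\beta$. Hence $|\alpha^\top(\Sigma'-\Sigma)\beta|\le3\rho\,\sigma(\alpha)\sigma(\beta)$.
- If $\rho>1$, Cauchy–Schwarz bounds the same quantity by $\sigma'(\alpha)\sigma'(\beta)+\sigma(\alpha)\sigma(\beta)$. This is at most $\big(\frac32(1+\rho)+1\big)\sigma(\alpha)\sigma(\beta)\le4\rho\,\sigma(\alpha)\sigma(\beta)$.

In both cases,
$$|\langle v,\Delta w\rangle|\le\frac{8\rho}{\sqrt{1-t}}\,|v||w|\le\theta\sqrt{s+L}\,|v||w|,$$
which is the claim for $\Delta$.

Let $T_B$ be the value of $T$ for the polyhedron $C$. Whenever $f_B(t)\ge p$, we have $\gamma(C)\ge e^{-L}$. Then (7), Corollary 7 and Lemma 9 give
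$$|f_B'(t)|\le O\!\left(\frac{\eta L\sqrt\ell}{\sqrt{1-t}}\right)\cdot f_B(t)\,(T_B+3L).\tag{8}$$
The function $\max\{f_B,p\}$ is locally Lipschitz on $[0,1)$. Its derivative vanishes almost everywhere on the set where $f_B\le p$.

For (i), substitute $T_B\le110L\ell$ into (8), and integrate the derivative of $\ln\max\{f_B,p\}$ over $[0,1)$.

For (ii), write $f_i=f_{B_i}(t)$ and $T_i=T_{B_i}$, and discard the boxes with $f_i=0$. For $t<1$, the laws of $X_t$ and $X$ have the same null sets. So the polyhedra of the $B_i$ partition $\mathbb R^N$ up to a null set, and
$$\sum_if_iT_i=\int(N-|x|^2)\,d\gamma=0.$$
By the first inequality in (1),
$$\sum_{i:f_i\ge p}f_iT_i=-\sum_{i:f_i<p}f_iT_i\le2\sum_if_i\ln\frac1{f_i}\le2\ln R\le2L.$$
Summing (8) over the boxes with $f_i\ge p$ and integrating, we get
$$\sum_i\big|\max\{f_{B_i}(1),p\}-\max\{f_{B_i}(0),p\}\big|=O(\eta L^2\sqrt\ell).$$
Removing the truncation adds at most $p$ to each term. □

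## 6. A Lower Bound on the Number of Factors

The probit with i.i.d. utilities is the *uniform RUM*: its winner is uniform on every slate. Its pairwise distances can be approximated in $O(\log n)$ dimensions. We show that its choices cannot.

**Theorem 10.** *If a $d$-factor probit is within distance $1/200$ of the uniform RUM, then $d=\Omega(\log^2n)$.*

*Proof.* Let the utilities be $X_i=b_i+\langle v_i,z\rangle$, and let $n$ be large.

We first use small slates to show that the $v_i$ are nearly equidistant. Slates of two items show that the $v_i$ are distinct. They also show that setting $b=0$ changes each event $\{X_i>X_j\}$ by a set of probability at most $1/200$. When $b=0$, item $i$ wins in $\{i,j,k\}$ with probability $(\pi-\phi)/2\pi$, where $\phi$ is the angle at $v_i$ of the triangle $v_iv_jv_k$. Hence every such angle is within $6\pi/200<0.1$ of $\pi/3$.

By the law of sines, any two sides of a triangle have ratio below $1.2$. After rescaling, all pairwise distances therefore lie in $[1,2]$. After subtracting $X_1$ from every utility, we also have $|v_i|\le2$ and $|b_i|\le1$.

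We next find a direction that separates two large sets of items. Form $q=\lfloor\sqrt n\rfloor$ disjoint groups of $q$ items each. By Sudakov's inequality and Gaussian concentration (Vershynin, 2018), there is a constant $c_0>0$ such that, for each group, the following hold together with probability at least $1/2$:
$$\max_i\langle v_i,z\rangle\ge c_0\sqrt{\ln n},\qquad\min_i\langle v_i,z\rangle\le-c_0\sqrt{\ln n},\qquad|z|\le2\sqrt d.$$
Fix a $z$ for which they hold in at least half of the groups, and let $e=z/|z|$. We obtain disjoint sets $A$ and $B$, each of at least $q/2$ items, with $\langle v_i,e\rangle\ge\tau$ on $A$ and $\langle v_i,e\rangle\le-\tau$ on $B$. Here $\tau=\frac{c_0}2\sqrt{\ln n/d}$.

Choose nested sets $A_0\subset\dots\subset A_k\subseteq A$ and $B_0\subset\dots\subset B_k\subseteq B$, with $|A_r|=|B_r|=9^r$ and $k=\Theta(\log n)$. Let $Y_r$ and $Z_r$ be the largest utilities in $A_r$ and $B_r$. The non-negative variables
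$$W_r=(Y_{r+1}-Y_r)+(Z_{r+1}-Z_r)$$
have total expectation $O(\sqrt{\log n})$. Fix an $r$ with $\mathrm EW_r=O(1/\sqrt{\log n})$.

The slate $A_r\cup B_{r+1}$ shows that $\Pr[Y_r>Z_{r+1}]\le0.105$. Symmetrically, $\Pr[Z_r>Y_{r+1}]\le0.105$. Outside these two events, $|Y_r-Z_r|\le W_r$. By Markov's inequality,
$$\Pr\big[|Y_r-Z_r|\le4\,\mathrm EW_r\big]\ge1/2.$$
On the other hand, $Y_r-Z_r$ increases at rate at least $2\tau$ as $z$ moves in direction $e$. Conditioning on the component of $z$ orthogonal to $e$ shows that the same probability is $O(\mathrm EW_r/\tau)$. Thus $\tau=O(1/\sqrt{\log n})$, which means $d=\Omega(\log^2n)$. □

## 7. The Bit Complexity of Gaussian RUMs

Corollary 2 leaves $\widetilde O(n/\epsilon^2)$ real parameters. These may live on wildly different scales, so instead of rounding them we count the behaviors they can produce.

**Theorem 11.** *For $0<\epsilon<1$, Gaussian RUMs have an $\epsilon$-sketch of $O(\epsilon^{-2}n\log^7n)$ bits.*

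*Proof.* At a cost of $\epsilon/2$, we may assume that the model has $d=\min\{n,O(\epsilon^{-2}\log^6n)\}$ factors. A user is a point $\omega=(z,\xi)\in\mathbb R^{d+n}$, with $z$ Gaussian and $\xi$ Gumbel. The utilities are
$$U_i(\omega)=b_i+\langle v_i,z\rangle+\kappa\xi_i,\qquad\kappa\in\{0,1\}.$$
The distribution of $\omega$ does not depend on the model.

The users who choose a given item from a given slate form an intersection of at most $n$ half-spaces. Such intersections have VC dimension $O(n^2\log n)$ (Blumer et al., 1989). Hence there is a fixed multiset $\mathcal W$ of $\mathrm{poly}(n/\epsilon)$ users on which the frequency of each such intersection is within $\epsilon/n$ of its probability (Vapnik & Chervonenkis, 1971). Drawing the user uniformly from $\mathcal W$ therefore moves every $d$-factor model by at most $\epsilon/2$.

The resulting RUM is determined by $\kappa$ and by the signs of $U_i(\omega)-U_j(\omega)$, for $i<j$ and $\omega\in\mathcal W$. For fixed $\kappa$, these are $H=\mathrm{poly}(n/\epsilon)$ affine functions of the $n(d+1)$ parameters. They have at most $(2H+1)^{n(d+1)}$ sign patterns.

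We store $\kappa$ and the index of the pattern, which takes $O(nd\log(n/\epsilon))$ bits. This is the stated bound when $\epsilon\ge1/n$. For smaller $\epsilon$ it is $O(n/\epsilon^2)$, since $d\le n$. □

The dependence on both $n$ and $\epsilon$ is optimal up to the logarithmic factor.

**Theorem 12.** *There is a constant $\epsilon_0>0$ such that, for $n^{-1/2}\le\epsilon\le\epsilon_0$, every $\epsilon$-sketch for probits uses $\Omega(n/\epsilon^2)$ bits.*

*Proof.* Let $k=\lfloor c_1/\epsilon^2\rfloor$ for a small constant $c_1$, and choose $\epsilon_0$ so that $k\ge3$. Consider the symmetric $k\times k$ matrices $W$ with zero diagonal and $\pm1$ entries elsewhere. At least half of them have operator norm $O(\sqrt k)$ (Vershynin, 2018). For these, $I+7\epsilon W$ is a covariance matrix.

Give item $n$ utility zero. Among the other items, form $\lfloor(n-1)/k\rfloor$ independent centered blocks of size $k$, each with a covariance of this form. Fix the remaining utilities arbitrarily. This yields $2^{\Omega(nk)}$ probits.

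If $i$ and $j$ share a block, item $n$ wins in $\{i,j,n\}$ with probability $\frac14+\frac1{2\pi}\arcsin(7\epsilon W_{ij})$. Any two of our probits are thus at distance at least $7\epsilon/\pi>2\epsilon$, and they need different encodings. □

## 8. The Efficiency of Gaussian Mixtures

Chierichetti et al. (2021) proved that every RUM is within $\epsilon$ of a mixture of $O(n/\epsilon^2)$ permutations (their Theorem 1). They also proved that, for $0<\alpha\le1/2$, a $\frac{1-\alpha}4$-sketch for all RUMs needs at least $\alpha^3n^2/6-1$ bits (their Corollary 7). Their lower bound for mixtures of MNLs combines the latter with a short encoding of each component. Theorem 11 lets us run the same argument on components with $\Theta(n^2)$ parameters.

**Corollary 13.** *Fix a constant $0<\epsilon<1/4$. Let $k$ be the least number such that every RUM on $[n]$ is within distance $\epsilon$ of a mixture of $k$ Gaussian RUMs. Then $k=\Omega(n/\log^7n)$ and $k=O(n)$.*

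*Proof.* A permutation is a probit with no factors, which gives the upper bound.

For the lower bound, pick constants $\epsilon'>0$ and $0<\alpha\le1/2$ with $\epsilon+2\epsilon'\le(1-\alpha)/4$. Given a RUM, take an approximating mixture of size $k$. Store an $\epsilon'$-sketch of each component. Store the mixing distribution to within total variation distance $\epsilon'$, using $O(k\log n)$ bits. By Theorem 11, this is a $\frac{1-\alpha}4$-sketch for all RUMs with $O(kn\log^7n)$ bits. Hence $kn\log^7n=\Omega(n^2)$. □

## 9. Related Work

The bit complexity of RUMs was introduced by Chierichetti et al. (2021), who also made the approximation theorem of McFadden & Train (2000) quantitative. Chierichetti et al. (2026) showed that general RUMs need $\Omega(n^2/\epsilon^2)$ bits for $\epsilon>n^{-1/2}$, even if each winning probability is only required to within an additive $\epsilon$. Our results show that Gaussian RUMs are lighter by a factor of nearly $n$.

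Additive comparison inequalities for Gaussian boxes go back at least to Chernozhukov et al. (2015). They are now known with near-optimal rates for degenerate covariances (Fang et al., 2023; Lopes & Masini, 2026; Chernozhukov et al., 2026). Combined with random projection (Johnson & Lindenstrauss, 1984), such bounds preserve each winning probability additively with polylogarithmically many factors. Summing the errors over a slate, however, loses a factor of $n$.

Chernozhukov & Chetverikov (2026) obtain relative errors for the probability of *leaving* a box, whereas we need them for a small probability of lying in one. Belloni et al. (2024) approximate the distribution of a maximizer, with bounds that depend on a gap in the pairwise correlations. Theorems 1 and 4 require no such gap.

Some of our ingredients have precedents. Expressing Gaussian derivatives as integrals over facets is the starting point of Fang et al. (2023). Building on Nazarov (2003), De et al. (2023) bounded the convex influence of a polytope containing the origin; in our notation, their bound is $T=O(\log m)/\gamma(C)$. Corollary 7 replaces the factor $1/\gamma(C)$ by its logarithm. The fact that the divergence of a polyhedral projection counts the dimension of a face is familiar from shape-restricted regression (Meyer & Woodroofe, 2000).

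## 10. Conclusions

We have shown that every Gaussian RUM behaves, on all slates and at all prices, like one with polylogarithmically many factors. This determines the bit complexity of these models, and the size of their universal mixtures, up to logarithmic factors.

Several questions remain. At constant error, the worst-case number of factors for a probit lies between $\log^2n$ and $\log^6n$, and we do not know the right exponent. Our construction reads utility vectors, and it would be useful to find the factors from observed choices alone. Finally, the known heavy RUMs are built from many well-separated types of users. Does every RUM with log-concave utilities have a sketch of $\widetilde O(n)$ bits?

## References

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28, 2008.

Belloni, A., Fang, E. X., and Shen, S. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. *arXiv:2408.13348*, 2024.

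Berry, S., Levinsohn, J., and Pakes, A. Automobile prices in market equilibrium. *Econometrica*, 63(4), 1995.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36(4), 1989.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

Chernozhukov, V. and Chetverikov, D. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. *arXiv:2612.11551*, 2026.

Chernozhukov, V., Chetverikov, D., and Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *PTRF*, 162, 2015.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *arXiv:2611.21474*, 2026.

Chierichetti, F., Kumar, R., and Tomkins, A. Light RUMs. In *ICML*, 2021.

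Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., Tani, E., and Tomkins, A. Sketching intersection profiles: A simple proof and three applications. *arXiv:2606.13182*, 2026.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

De, A., Nadimpalli, S., and Servedio, R. A. Gaussian approximation of convex sets by intersections of halfspaces. *arXiv:2311.08575*, 2023.

Elrod, T. and Keane, M. P. A factor-analytic probit model for representing the market structure in panel data. *J. Marketing Research*, 32(1), 1995.

Fang, X., Koike, Y., Liu, S.-H., and Zhao, Y.-K. High-dimensional central limit theorems by Stein's method in the degenerate case. *arXiv:2305.17365*, 2023.

Hausman, J. A. and Wise, D. A. A conditional probit model for qualitative choice. *Econometrica*, 46(2), 1978.

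Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

Loaiza-Maya, R. and Nibbering, D. Scalable Bayesian estimation in the multinomial probit model. *J. Business & Economic Statistics*, 40(4), 2022.

Lopes, M. E. and Masini, R. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. *arXiv:2611.17923*, 2026.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

McFadden, D. and Train, K. Mixed MNL models for discrete response. *J. Applied Econometrics*, 15(5), 2000.

Meyer, M. and Woodroofe, M. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 28(4), 2000.

Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

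Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2), 1971.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
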